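# Entropy Estimators with an Exponentially Accurate Normal Law on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each $\varepsilon\in(0,1]$, an entropy estimator is constructed whose law, under *iid* sampling from any distribution $\{p_k\}$ on a finite alphabet, is within Kolmogorov distance $C\sum_k e^{-cnp_k}$ of a normal law centered at the entropy. The constants depend only on $\varepsilon$. The price is that the efficient variance $\sigma^2$ is raised to $(1+5\varepsilon)\sigma^2+2\varepsilon$. A second estimator has a studentized normal law of the same accuracy. At fixed non-uniform distributions, full efficiency is shown to be compatible with any prescribed accuracy $e^{-o(n)}$, but not with exponential accuracy throughout an open set of distributions.

*AMS Subject Classifications.* Primary 62G20, 62E17; secondary 62B15, 94A17. *Keywords and phrases.* Entropy estimation, normal approximation, asymptotic efficiency.

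## 1 Introduction

Let $X_1,\dots,X_n$ be an *iid* sample from a distribution $p=\{p_k;1\le k\le K\}$. Here $2\le K<\infty$, $p_0=\min_k p_k>0$, and neither $K$ nor $p_0$ is assumed known. Write

$$H=-\sum_{k}p_k\ln p_k,\qquad \sigma^2=\sum_k p_k(\ln p_k+H)^2 .$$

Basharin (1959) proved a normal law for the plug-in estimator of the entropy $H$. Zhang (2012) introduced an estimator with exponentially decaying bias. In terms of the letter counts $y_k$, it can be written (Schürmann, 2015) as

$$\hat H_z=\sum_{k:\,y_k>0}\frac{y_k}{n}\sum_{j=y_k}^{n-1}\frac1j .$$

The main theorem of Zhang (2013) states that $\sqrt n(\hat H_z-H)\to N(0,\sigma^2)$ in law for each fixed non-uniform $p$. That paper also gives a studentized version and proves asymptotic efficiency.

Related work treats larger alphabets and rates of convergence. Mesner (2025) proves the normal law for the same estimator on infinite alphabets with $p_k=o(k^{-2})$. Chen et al. (2018) treat the Miller–Madow and jackknife estimators on infinite alphabets. Paninski (2003) and Miao and Yu (2024) treat the plug-in on growing alphabets, under conditions that include $K=o(\sqrt n)$ and $K=o(\sigma\sqrt n)$ respectively. Berry–Esseen bounds are given by Miao and Yu (2024) and Yu and Miao (2026).

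All these estimators are functions of the counts. On a fixed finite alphabet their distance from normality therefore decays at most polynomially, however small their bias (Theorem 4 below). General Edgeworth corrections, as in Hall (1983) and Abramovitch and Singh (1985), also aim at polynomial accuracy.

This paper shows that the exponential decay can be extended from the bias to the whole distribution, and identifies the limit that efficiency places on this. For a random variable $W$, let

$$\Delta(W)=\sup_x|P(W\le x)-\Phi(x)|,$$

where $\Phi$ is the standard normal distribution function. Let $\sigma_\varepsilon^2=(1+5\varepsilon)\sigma^2+2\varepsilon$.

**Theorem 1.** *For each $\varepsilon\in(0,1]$ there are constants $c,C>0$, depending only on $\varepsilon$, and an estimator $\hat H_\varepsilon$, which is a non-randomized function of $\varepsilon$ and the sample, such that for every $n$, every finite $K\ge2$ and every $p$,*

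$$\Delta\left(\frac{\sqrt n(\hat H_\varepsilon-H)}{\sigma_\varepsilon}\right)\le C\sum_{k=1}^K e^{-cnp_k},\qquad |E\hat H_\varepsilon-H|\le C\ln K\sum_{k=1}^K e^{-cnp_k}. \tag{1}$$

**Theorem 2.** *In the same setting there are non-randomized statistics $\tilde H_\varepsilon$ and $\tilde\sigma_\varepsilon>0$ such that (1) holds with $(\tilde H_\varepsilon,\tilde\sigma_\varepsilon)$ in place of $(\hat H_\varepsilon,\sigma_\varepsilon)$, and*

$$P(\sigma\le\tilde\sigma_\varepsilon\le\sigma_\varepsilon)\ge1-C\sum_{k=1}^K e^{-cnp_k}.$$

Thus the interval $\tilde H_\varepsilon\pm z\tilde\sigma_\varepsilon/\sqrt n$ has its nominal coverage up to an exponentially small error. The bounds also apply when $p$ changes with $n$. If $np_0\ge(b+1)c^{-1}\ln n$ with $b>0$, the distance from normality is $O(n^{-b})$, which permits alphabets of order $n/\ln n$.

The loss of efficiency can be removed at an arbitrarily small cost in the order of the exponent.

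**Corollary 1.** *Let $r_n\to\infty$ with $r_n=o(n)$. There is a sequence $\varepsilon_n\to0$, depending only on $\{r_n\}$, such that the following hold for every fixed non-uniform $p$ on a finite alphabet.*

1. *With $\varepsilon=\varepsilon_n$, all error terms in Theorems 1 and 2 are at most $e^{-r_n}$ for large $n$. Moreover $\sigma_{\varepsilon_n}\to\sigma$, and $\tilde\sigma_{\varepsilon_n}\to\sigma$ in probability.*
2. *Both $\hat H_{\varepsilon_n}$ and $\tilde H_{\varepsilon_n}$ are asymptotically efficient, and both equal $\hat H_z+o_P(n^{-1/2})$.*

The condition $r_n=o(n)$ is sharp, even when $K$ is known.

**Theorem 3.** *Fix $K\ge2$. Let $T_n$ be estimators, and let $S_n>0$ be either statistics or non-random numbers depending on $p$. Randomization is allowed. Let $\mathcal F$ be the set of non-uniform $p$ at which $S_n\to\sigma$ in probability and*

$$\Delta\big(\sqrt n(T_n-H)/S_n\big)=O(e^{-cn})\quad\text{for some }c=c(p)>0 .$$

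*Then $\mathcal F$ is of first category in the open simplex. In particular it contains no non-empty open set.*

The last theorem records three further limits. On two letters, the exponent $np_0$ has the right order for non-randomized estimators. The estimator $\hat H_z$ itself cannot satisfy (1). Finally, the alphabet size $n/\ln n$ has the right order.

**Theorem 4.**

1. *If $W$ is a non-randomized function of the sample and of $p$, then $\Delta(W)\ge\frac12\max_kp_k^n$. For $K=2$ this is at least $\frac12e^{-2np_0}$.*
2. *If, in addition, $W$ depends on the sample only through the counts, then $\Delta(W)\ge\frac14(16n)^{-(K-1)/2}$.*
3. *There is an absolute constant $B$ with the following property. Let $K=\lceil Bn/\ln n\rceil$, and let $\mathcal U_n$ be the class of distributions with $1/(2K)\le p_k\le 2/K$ for all $k$, on which $\sigma\le\ln2$. Then every sequence of estimators satisfies*
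$$\liminf_{n\to\infty}\ \sup_{p\in\mathcal U_n}P(|T_n-H|>n^{-1/3})\ge\tfrac12 .$$

The construction estimates the characteristic function of the desired normal law with exponentially small bias, and then inverts it. A saddle point argument shows that the resulting signed density is positive where it matters, so that one can sample from it.

Several ingredients have precedents. Turning a signed kernel into a Markov kernel between statistical models is the approach of Lou, Bresler and Pananjady (2024). Nacu and Peres (2005) connect analyticity with exponentially fast simulation. The use of a pilot sample to obtain an exact pivot goes back to Stein (1945), and the extraction of randomness from the order of a sample to Elias (1972). Theorem 3 uses the change of measure of Bahadur (1960). Part 3 of Theorem 4 adapts the moment matching of Jiao et al. (2015) and Wu and Yang (2016).

The constants are not optimized, and no claim is made about performance at moderate sample sizes or on infinite alphabets.

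## 2 Proofs

Two laws are called *$\eta$-close* if their total variation distance is at most $\eta$. A *kernel* is a Markov kernel. Total variation distance is subadditive over independent components and does not increase under a kernel. The positive constants $c,C$ may change from line to line.

The first lemma is a uniform version of the classical saddle point formula.

**Lemma 1.** *Let $\alpha,d>0$. Let $\Psi$ and $A$ be analytic on $|\zeta|\le2\alpha$, with $|\Psi''-d|\le d/4$ and $|A|\le2$ there. Suppose $\Psi'(\zeta_0)=0$ and $|\zeta_0|\le\alpha/10$. Then for $\lambda\ge1$,*

$$\frac1{2\pi i}\int_{-i\alpha}^{i\alpha}A(\zeta)e^{\lambda\Psi(\zeta)}d\zeta=\frac{e^{\lambda\Psi(\zeta_0)}}{\sqrt{2\pi\lambda\Psi''(\zeta_0)}}\left\{A(\zeta_0)+O(\lambda^{-1/2})\right\},$$

*where the root is the principal one and the implied constant depends only on $\alpha$ and $d$.*

*Proof.* Integrate along the two segments joining $\zeta_0$ to $\pm i\alpha$, and write $\zeta=\zeta_0+w$. On these segments $\operatorname{Re}w^2\le-0.98|w|^2$. Hence both $\Psi(\zeta)-\Psi(\zeta_0)$ and $\Psi''(\zeta_0)w^2/2$ have real part at most $-d|w|^2/3$. By Cauchy's estimates they differ by $O(|w|^3)$, and $A(\zeta)=A(\zeta_0)+O(|w|)$.

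After factoring out $e^{\lambda\Psi(\zeta_0)}$, the integrand may therefore be replaced by $A(\zeta_0)e^{\lambda\Psi''(\zeta_0)w^2/2}$, at a cost of order

$$\int_0^\infty(x+\lambda x^3)e^{-\lambda dx^2/3}\,\mathrm dx=O(1/\lambda).$$

Extending the segments to rays costs $O(e^{-c\lambda})$. The rays can be rotated to the imaginary $w$-axis, where the Gaussian integral equals $i\sqrt{2\pi/(\lambda\Psi''(\zeta_0))}$. □

The next lemma converts an estimator of a normal characteristic function into a nearly normal random variable.

**Lemma 2.** *Let $d,\rho\in(0,1]$, $M\ge1$, $\lambda>0$, $\eta\ge0$ and $\xi=d\rho/20$. For each $y$ in a set $\mathcal A$, let $U_y(t)=A_y(t)e^{\lambda\psi_y(t)}$, measurable in $y$. Assume that $A_y$ and $\psi_y$ are analytic on $|t|\le2\rho$, are real for real $t$, and satisfy*

$$\psi_y(0)=0,\quad|\psi_y'(0)|\le\frac\xi2,\quad|\psi_y''-d|\le\frac d4,\quad|A_y-1|\le\frac12,\quad U_y(0)\le1+\eta. \tag{2}$$

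*Then there is a kernel with values in $[-1,1]$ that has the following property. Suppose its input $Y$ satisfies*

$$\left|E[U_Y(is);Y\in\mathcal A]-e^{\lambda(is\mu-s^2\gamma/2)}\right|\le\eta\qquad(-\rho\le s\le\rho) \tag{3}$$

*for some $|\mu|\le\xi/2$ and $d/2\le\gamma\le M$. Then its output is $C(\lambda\eta+e^{-c\lambda})$-close to $N(\mu,\gamma/\lambda)$, where $c,C$ depend only on $d,\rho,M$.*

*Proof.* By enlarging $C$, we may assume that $\lambda$ exceeds any given constant. For $y\in\mathcal A$ and $|x|\le\xi$ define

$$\kappa_y(x)=\frac\lambda{2\pi i}\int_{-i\rho}^{i\rho}U_y(t)e^{-\lambda tx}dt .$$

This is real, by conjugate symmetry.

*Positivity.* On the real axis $\psi_y'$ has slope at least $3d/4$, and $|x-\psi_y'(0)|\le3\xi/2$. So $\psi_y'(t_0)=x$ for a real $t_0$ with $|t_0|\le2\xi/d=\rho/10$. Apply Lemma 1 to $\psi_y(t)-tx$. Since $A_y(t_0)\ge1/2$, it gives $\kappa_y(x)>0$ for large $\lambda$, uniformly in $x$ and $y$.

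*Total mass.* We have

$$\int_{-\xi}^{\xi}\kappa_y(x)dx=\frac1{2\pi i}\int_{-i\rho}^{i\rho}U_y(t)\,\frac{e^{\lambda\xi t}-e^{-\lambda\xi t}}t\,dt .$$

Let $\Lambda_\pm$ be the broken line from $-i\rho$ through $\pm\xi/(4d)$ to $i\rho$. For $t=b+is$ on either line, (2) gives

$$\operatorname{Re}\psi_y(t)-\xi|b|\le-\frac{\xi|b|}2+\frac{5d}8b^2-\frac{3d}8s^2\le-\frac{\xi|b|}4-\frac{3d}8s^2\le-c .$$

Move the path to $\Lambda_+$. There the term containing $e^{-\lambda\xi t}$ is $O(e^{-c\lambda})$. Move the other term on to $\Lambda_-$, where it too is $O(e^{-c\lambda})$, and collect the residue $U_y(0)$. The mass is therefore at most $1+\eta+Ce^{-c\lambda}$.

*The kernel.* For $y\in\mathcal A$, sample from the density proportional to $\kappa_y$ on $[-\xi,\xi]$. For other $y$, output $0$. Let $\varphi$ be the density of $N(\mu,\gamma/\lambda)$. By (3) and Fourier inversion,

$$E[\kappa_Y(x);Y\in\mathcal A]=\varphi(x)+O(\lambda\eta+e^{-c\lambda}),\qquad|x|\le\xi .$$

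Also $\varphi$ has mass $O(e^{-c\lambda})$ outside $[-\xi,\xi]$. Hence the output $Z$ satisfies, for every Borel set $J$,

$$\int_J\varphi\le(1+\eta+Ce^{-c\lambda})P(Z\in J)+O(\lambda\eta+e^{-c\lambda}).$$

Taking the supremum of $\int_J\varphi-P(Z\in J)$ over $J$ completes the proof. □

The main step is to turn a Poisson count into a normal observation of a nonlinear function of its mean, with almost no loss of information.

**Lemma 3.** *For $M\ge1$ and $d\in(0,1]$ there are $\delta,c,C>0$, depending only on $M$ and $d$, with the following property. Let $f$ and $g$ be analytic and bounded by $M$ on $|z-1|\le1/2$, real for real $z$, and such that*

$$f(1)=0,\qquad g(1)=f'(1)^2+d .$$

*Then for each $\lambda>0$ there is a kernel with values in $[-1,1]$ which, simultaneously for all $u\in[1-\delta,1+\delta]$, turns $\mathrm{Poisson}(\lambda u)$ into a law $Ce^{-c\lambda}$-close to $N(f(u),g(u)/\lambda)$.*

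*Proof.* All constants below depend only on $M$ and $d$, and $\lambda$ may again be assumed large. Let $\alpha=1/20$ and $\phi_t(z)=tf(z)+t^2g(z)/2$. For an integer $y\ge0$, put $v=y/\lambda$ and

$$\Psi(\zeta)=e^\zeta-v\zeta+\phi_t(e^\zeta),\qquad U_y(t)=\frac{y!}{\lambda^y}\,\frac1{2\pi i}\int_{-i\alpha}^{i\alpha}e^{\lambda\Psi(\zeta)}d\zeta .$$

*Step 1: the form of $U_y$.* Let $|t|\le r$ and $|v-1|\le r$, with $r$ small. Then $|\Psi''-1|\le1/4$ on $|\zeta|\le2\alpha$. By Rouché's theorem, comparing with $e^\zeta-1$, the function $\Psi'$ has exactly one zero $\zeta_0(t)$ in $|\zeta|<\alpha/10$. This zero is analytic in $t$ and real for real $t$. It satisfies $\zeta_0(0)=\ln v$ and, by implicit differentiation, $\zeta_0'(0)=-f'(v)$.

Define $\psi_y(t)=\Psi(\zeta_0(t))+v\ln v-v$ and $A_y=U_ye^{-\lambda\psi_y}$. Both are analytic, and real for real $t$. Lemma 1 and Stirling's formula give

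$$A_y(t)=\sqrt{v/\Psi''(\zeta_0(t))}+O(\lambda^{-1/2}),$$

so $|A_y-1|\le1/2$. Since $\psi_y'(t)=f(e^{\zeta_0(t)})+tg(e^{\zeta_0(t)})$,

$$\psi_y(0)=0,\qquad\psi_y'(0)=f(v),\qquad\psi_y''(0)=g(v)-vf'(v)^2=d+O(|v-1|).$$

The functions $\psi_y$ are uniformly bounded on $|t|\le r$. By Cauchy's estimates, every sufficiently small $\beta>0$ therefore has the property that

$$|\psi_y''(t)-d|\le d/4\qquad(|t|\le2\beta,\ |v-1|\le\beta).$$

In this range $\operatorname{Re}\psi_y(is)\le0$ for real $s$, and so

$$|U_y(is)|\le2. \tag{4}$$

If $\alpha$ were replaced by $\pi$ in the definition of $U_y(0)$, Cauchy's formula would give exactly $1$. Hence, for $\beta$ small and $|v-1|\le\beta$,

$$|U_y(0)-1|\le\frac{y!}{\lambda^y}e^{\lambda\cos\alpha}\le C\sqrt\lambda\,e^{\lambda(v\ln v-v+\cos\alpha)}\le Ce^{-c\lambda}.$$

*Step 2: the expectation of $U_Y$.* Let $Y\sim\mathrm{Poisson}(\lambda u)$, $y_-=\lceil\lambda(1-\beta)\rceil$ and $y_+=\lfloor\lambda(1+\beta)\rfloor+1$. Let $\Gamma$ be the arc of the unit circle from $e^{-i\alpha}$ through $1$ to $e^{i\alpha}$. Substituting $z=e^\zeta$ and summing a geometric series,

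$$E[U_Y(t);|Y/\lambda-1|\le\beta]=\frac1{2\pi i}\int_\Gamma e^{\lambda(z-u+\phi_t(z))}\,\frac{(u/z)^{y_-}-(u/z)^{y_+}}{z-u}\,dz .$$

Let $\Gamma_\pm$ be the path with the same endpoints that runs radially to the circle $|z|=1\pm\beta$, along that circle, and radially back. Consider the function $\operatorname{Re}z-1-(1\pm\beta)\ln|z|$ on $\Gamma_\pm$. On the circular part it is at most $\pm\beta-(1\pm\beta)\ln(1\pm\beta)<0$. On the radial parts it equals $\cos\alpha-1+O(\beta)$. Fix $\beta$ so small that this is negative too.

Now choose $\rho\le\beta$ and $\delta\le\beta/2$ small enough that, for $|t|\le\rho$ and $|u-1|\le\delta$,

$$\left|e^{\lambda(z-u+\phi_t(z))}(u/z)^{y_\pm}\right|\le Ce^{-c\lambda}\qquad(z\in\Gamma_\pm).$$

This is possible because the exponent, divided by $\lambda$, has changed by only $O(\rho+\delta+1/\lambda)$. On both paths $|z-u|$ is bounded below.

Move $\Gamma$ to $\Gamma_+$, and then move the term containing $y_-$ to $\Gamma_-$. The residue at $z=u$ gives

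$$E[U_Y(t);|Y/\lambda-1|\le\beta]=e^{\lambda\phi_t(u)}+O(e^{-c\lambda}),\qquad|t|\le\rho. \tag{5}$$

*Step 3: conclusion.* Let $\xi=d\rho/20$. Choose $\beta'\in(0,\beta]$ so that $|f|\le\xi/2$ and $g\ge d/2$ on $[1-\beta',1+\beta']$. Decrease $\delta$ so that $\delta\le\beta'/2$, and let $\mathcal A=\{y:|y/\lambda-1|\le\beta'\}$.

By Step 1, (2) holds on $\mathcal A$ with $\eta=Ce^{-c\lambda}$. Chernoff's bound gives $P(Y\notin\mathcal A)\le2e^{-c\lambda}$. Together with (4) and (5), this gives (3) with $\mu=f(u)$, $\gamma=g(u)$ and $\eta=Ce^{-c\lambda}$. Apply Lemma 2. □

One more kernel is needed, because $\sigma^2$ is not a sum of functions of the individual $p_k$.

**Lemma 4.** *For $d\in(0,1]$ there are $\delta,c,C>0$, depending only on $d$, with the following property. For each $\lambda>0$ there is a kernel with values in $[-1,1]$ which, for all $|\theta|\le\delta$, turns $N(\theta,1/\lambda)$ into a law $Ce^{-c\lambda}$-close to $N(0,(d-\theta^2)/\lambda)$.*

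*Proof.* Take $\rho=1/4$, $\mathcal A=[-2\delta,2\delta]$ and

$$A_y(t)=(1-t^2)^{-1/2},\qquad\psi_y(t)=\frac{t^2}2\left(d-\frac{y^2}{1-t^2}\right).$$

For small $\delta$, (2) holds and $d-\theta^2\ge d/2$. If $Y\sim N(\theta,1/\lambda)$, a Gaussian integral gives

$$EU_Y(is)=e^{-\lambda s^2(d-\theta^2)/2}.$$

For $y\notin\mathcal A$ we have $|y-\theta|\ge\delta$ and $|y|\le2|y-\theta|$, so $|U_y(is)|\le e^{\lambda(y-\theta)^2/8}$ when $|s|\le\rho$. These values of $y$ contribute $O(e^{-c\lambda})$ to the expectation. Thus (3) holds with $\mu=0$ and $\gamma=d-\theta^2$, and Lemma 2 applies. □

*Proof of Theorems 1 and 2.* Constants now depend only on $\varepsilon$. Write $\mathcal E$ for any bound of the form $C\sum_ke^{-cnp_k}$. Put

$$d=\frac{\varepsilon}{1+3\varepsilon}\le\frac14,\qquad n_0=\lceil dn\rceil,\qquad n_1=(1-3d)n=\frac n{1+3\varepsilon},\qquad n_2=dn .$$

Randomized estimators are built first. The randomization is removed in Step 5.

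*Step 1: the pilot.* Let $q_k$ be the relative frequencies in the first $n_0$ observations, and let $H_q$ be their entropy. For letters with $q_k>0$, put $a_k=\ln q_k+H_q$ and $w_k=(1+a_k^2)^{1/2}$. Sums involving these quantities run over such letters. Define

$$\sigma_q^2=\sum q_ka_k^2,\qquad w^2=1+\sigma_q^2,\qquad s^2=\sigma_q^2+dw^2,\qquad\tilde\sigma_\varepsilon^2=(1+3\varepsilon)s^2,$$

$$f_k(u)=-\frac{a_k(u-1)+u\ln u-u+1}{w_k},\qquad g_k(u)=\frac{(1+2d)\,u\,(a_k+\ln u)^2+2d}{w_k^2}-d .$$

We have $f_k(1)=0$, $g_k(1)=f_k'(1)^2+d$ and $w_k\ge\max(1,|a_k|)$. So the pair $(f_k,g_k)$ satisfies the hypotheses of Lemma 3 with an absolute constant $M$. So does the pair formed by $f_k$ and the constant function $g_k(1)$.

Let $\delta\le1/2$ be a small positive constant, no larger than that of Lemma 3. Let $\mathcal G$ be the event that, for every $k\le K$, $q_k>0$ and $u_k=p_k/q_k$ satisfies $|u_k-1|\le\delta$. Chernoff's bound gives $P(\mathcal G^c)\le\mathcal E$. On $\mathcal G$, direct substitution gives

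$$\sum q_kw_kf_k(u_k)=H-H_q,\qquad\sum q_ku_k(a_k+\ln u_k)^2=\sigma^2+(H-H_q)^2. \tag{6}$$

Now $|f_k(u_k)|\le C\delta$ and $|u_k(a_k+\ln u_k)^2-a_k^2|\le C\delta w_k^2$, with $C$ absolute. Since $\sum q_kw_k^2=w^2$, it follows that for small $\delta$,

$$|H-H_q|\le C\delta w,\qquad|\sigma^2-\sigma_q^2|\le dw^2/2. \tag{7}$$

The second inequality gives $w^2\le\frac87(1+\sigma^2)$, and then $\sigma^2\le s^2\le(1+2d)\sigma^2+2d$. Hence $\sigma\le\tilde\sigma_\varepsilon\le\sigma_\varepsilon$ on $\mathcal G$.

*Step 2: normal variables centered at $H$.* Suppose for now that the sample continues indefinitely. After the pilot, take two consecutive stretches whose lengths are independent Poisson variables with means $n_1$ and $n_2$. The counts $Y_{ik}$ of letter $k$ in stretch $i$ are independent Poisson variables with means $n_ip_k$, independent of the pilot.

For $i=1,2$, apply to $Y_{ik}$ the kernel of Lemma 3 for the pair $(f_k,g_k(1))$ with $\lambda=n_iq_k$, and call the output $Z_{ik}$. Also apply to $Y_{1k}$ the kernel for $(f_k,g_k)$ with $\lambda=n_1q_k$, and call the output $Z_{3k}$. All kernels use independent randomization. Set

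$$V_i=H_q+\sum q_kw_kZ_{ik},\qquad i=1,2,3 .$$

Condition on pilot counts in $\mathcal G$. Then $q_k\ge p_k/2$, so the errors in Lemma 3 sum to at most $\mathcal E$. By (6) and the identity $\sum q_kw_k^2g_k(1)=s^2$,

$$V_i\ \text{ is $\mathcal E$-close to }\ N(H,s^2/n_i),\qquad i=1,2, \tag{8}$$

$$V_3\ \text{ is $\mathcal E$-close to }\ N\left(H,\ \frac{(1+2d)\{\sigma^2+(H-H_q)^2\}+2d-dw^2}{n_1}\right). \tag{9}$$

Moreover $V_2$ and $V_3$ are conditionally independent. Since $s^2/n_1=\tilde\sigma_\varepsilon^2/n$, the variable $V_1$ has the law required in Theorem 2.

*Step 3: removing the pilot from the variance.* Let $\theta=(H-H_q)/w$ and $\lambda=n_2w^2/s^2$, so that $dn/2\le\lambda\le n$. By (8), $(V_2-H_q)/w$ is conditionally $\mathcal E$-close to $N(\theta,1/\lambda)$. Apply to it the kernel of Lemma 4, with $d/(1+2d)$ in place of $d$, and call the output $Z$. By (7), that lemma applies if $\delta$ was chosen small enough. Define

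$$V_4=V_3+w\sqrt{(1+2d)\lambda/n_1}\;Z .$$

The added term is conditionally independent of $V_3$. It is $\mathcal E$-close to a centered normal variable with variance $\{dw^2-(1+2d)(H-H_q)^2\}/n_1$. Adding this to the variance in (9) gives $\{(1+2d)\sigma^2+2d\}/n_1=\sigma_\varepsilon^2/n$. So, conditionally on pilot counts in $\mathcal G$,

$$V_4\ \text{ is $\mathcal E$-close to }\ N(H,\sigma_\varepsilon^2/n). \tag{10}$$

The total length of the two stretches is Poisson with mean $(1-2d)n$. It exceeds $n-n_0$ with probability at most $Ce^{-cn}\le\mathcal E$. In that case redefine $V_1=V_4=H_q$. Both variables now use only $n$ observations, and (8) for $i=1$ and (10) remain valid.

*Step 4: bias.* Every distribution $\{x_k\}$ on at most $K$ letters satisfies $\sum x_k\ln^2x_k\le C\ln^2K$. To see this, split the sum at $x_k=K^{-2}$ and use $x\ln^2x\le C\sqrt x$ on the small terms. Consequently $\sigma$, $w$, $|V_1|$ and $|V_4|$ are always at most $C\ln K$.

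Given pilot counts in $\mathcal G$, couple $V_1$ or $V_4$ with its normal approximation so that they differ with probability at most $\mathcal E$. By the Cauchy–Schwarz inequality, the conditional bias is at most $C\sqrt{\mathcal E}\ln K$. The quantity $\sqrt{\mathcal E}$ is again bounded by an expression of the form $\mathcal E$, with $c$ halved. The event $\mathcal G^c$ contributes at most $\mathcal E\ln K$ to the bias.

*Step 5: removing the randomization.* Let $F$ be the conditional distribution function of $V_4$, given the pilot counts and $X_{n_0+1},\dots,X_n$. It does not depend on $p$. Let $m$ be the number of sequences with the given pilot counts, and let $R$ be the lexicographic rank of the observed pilot among them. Under the same conditioning, $R$ is uniform on $\{1,\dots,m\}$. With $F^{-1}$ the quantile function, define

$$\hat H_\varepsilon=F^{-1}\big((R-\tfrac12)/m\big).$$

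Define $\tilde H_\varepsilon$ from $V_1$ in the same way.

This replacement changes the conditional distribution function by at most $1/m$. It keeps the bound $C\ln K$ on the estimator, so it changes the conditional mean by at most $C(\ln K)/m$. On $\mathcal G$ two letters each occur at least $n_0p_0/2$ times in the pilot, so $m\ge2^{n_0p_0/2}$ and $1/m\le\mathcal E$. Since $\tilde\sigma_\varepsilon$ depends only on the pilot counts, averaging over the conditioning proves both theorems. □

**Remark 1.** *If external randomization is allowed, Step 5 can be omitted. The two normal approximations then hold in total variation.*

**Remark 2.** *Theorems 1 and 2 include the uniform distribution, for which $\sigma=0$ and $\sigma_\varepsilon^2=2\varepsilon$. No efficiency is claimed there.*

*Proof of Corollary 1.* Let $c(\varepsilon)$ and $C(\varepsilon)$ be constants valid in both theorems. For each fixed $\varepsilon$, the inequalities

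$$c(\varepsilon)\,n\ge\sqrt{nr_n},\qquad C(\varepsilon)\le e^{r_n}$$

hold for large $n$. Let $\varepsilon_n\to0$ through the values $1/j$, so slowly that they hold with $\varepsilon=\varepsilon_n$ for large $n$. Every error term is then at most $K(1+\ln K)\exp(r_n-p_0\sqrt{nr_n})$. This is eventually below $e^{-r_n}$, and Part 1 follows.

The same bounds apply along any sequence of distributions $p+h/\sqrt n$. Hence both estimators are regular at $p$, with limit law $N(0,\sigma^2)$. The number $\sigma^2$ is the information bound for $H$ in the multinomial model, so both are efficient.

In a model that is differentiable in quadratic mean with nonsingular information, a regular estimator of a differentiable parameter that has the optimal normal limit is asymptotically linear with the efficient influence function (van der Vaart, 1998, Lemma 8.14). Both estimators therefore equal

$$-\frac1n\sum_ky_k\ln p_k+o_P(n^{-1/2}).$$

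The plug-in has this expansion by the delta method. The estimator $\hat H_z$ differs from the plug-in by $o_P(n^{-1/2})$ (Zhang, 2013, proof of Theorem 1). This proves Part 2. □

*Proof of Theorem 3.* Let $\mathcal F_j$ be the part of $\mathcal F$ on which $c=1/j$ is admissible. It suffices to show that each $\mathcal F_j$ is nowhere dense. Suppose instead that $\mathcal F_j$ is dense in an open ball.

For distributions $p$ and $q$, let $D=\sum p_k\ln(p_k/q_k)$. Put $\bar\sigma=\sigma(p)$ if the $S_n$ are statistics, and $\bar\sigma=\sigma(q)$ if they are non-random. We first find $p,q$ in the ball with

$$D<1/j,\qquad\{H(q)-H(p)\}^2>2\bar\sigma^2D. \tag{11}$$

Let $b_k=\ln p_k+H(p)$, $m_3=\sum p_kb_k^3$ and $q_k=p_k(1-xb_k)$. With $\sigma=\sigma(p)$, as $x\to0$,

$$D=\tfrac12x^2\sigma^2+\tfrac13x^3m_3+O(x^4),\qquad H(q)-H(p)=x\sigma^2-\tfrac12x^2\sigma^2+O(x^3),$$

$$\sigma^2(q)=\sigma^2-x(m_3+2\sigma^2)+O(x^2).$$

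Therefore $\{H(q)-H(p)\}^2-2\bar\sigma^2D$ equals, up to $O(x^4)$,

$$-x^3\sigma^2\left(\sigma^2+\tfrac23m_3\right)\ \text{ if }\bar\sigma=\sigma(p),\qquad x^3\sigma^2\left(\sigma^2+\tfrac13m_3\right)\ \text{ if }\bar\sigma=\sigma(q).$$

Both coefficients of $x^3$ are real analytic in $p$. They are non-zero at non-uniform points near the uniform distribution, because $|m_3|\le\sigma^2\max_k|b_k|$. So neither vanishes identically on the ball, and a small $x$ of the appropriate sign gives (11). As (11) is an open condition on $(p,q)$, we may take both $p$ and $q$ in $\mathcal F_j$.

Choose $t$ with $\sqrt{2D}<t<|H(q)-H(p)|/\bar\sigma$. Let $J_n$ be the event $|T_n-H(q)|>tS_n$, where $S_n=S_n(q)$ in the non-random case. Under $p$ we have $T_n\to H(p)$ and $S_n\to\bar\sigma$ in probability, so $P_p(J_n)\to1$. The law of large numbers for the log-likelihood ratio then gives

$$P_q(J_n)\ge e^{-n(D+o(1))}.$$

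On the other hand, $q\in\mathcal F_j$ gives

$$P_q(J_n)\le2e^{-nt^2/2}+O(e^{-n/j}).$$

These bounds contradict each other, since $D<\min(t^2/2,1/j)$. The last assertion of the theorem follows from Baire's theorem. □

*Proof of Theorem 4.* An atom of mass $a$ forces $\Delta(W)\ge a/2$. Part 1 follows by considering a constant sample.

For Part 2, note that $E\sum_k(y_k-np_k)^2\le n$. So with probability at least $1/2$, $|y_k-np_k|\le\sqrt{2n}$ for all $k$. At most $(4\sqrt n)^{K-1}$ count vectors have this property, and one of them has probability at least $\frac12(16n)^{-(K-1)/2}$.

For Part 3, let $n$ be large, $L=\lfloor(\ln n)/10\rfloor$ and $\lambda=2n/K$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-L}\binom Lj$ at $1+j/L$, for even and odd $j\in\{0,\dots,L\}$ respectively. By the integral formula for finite differences, $\int F\,d(\pi_0-\pi_1)$ equals $(-1)^L2^{1-L}L^{-L}$ times an average of $F^{(L)}$ over $[1,2]$, with weights not depending on $F$.

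Both measures have mean $3/2$. Their means of $u\ln u$ differ by at least

$$4^{1-L}(L-2)!\,L^{-L}\ge(4e)^{-L}L^{-2}\ge n^{-1/4}.$$

The $L$th derivative in $u$ of the $\mathrm{Poisson}(\lambda u)$ mass function has $\ell^1$ norm at most $(2\lambda)^L$. The two Poisson mixtures are therefore $(\lambda/L)^L$-close, and this is $O(n^{-2})$ if $B$ is large enough.

Draw $u_1,\dots,u_K$ independently from $\pi_i$, and set $p_k=u_k/\sum_lu_l$, so that $p\in\mathcal U_n$. Then draw independent $\mathrm{Poisson}(\lambda u_k)$ counts. The laws of the count vector for $i=0$ and $i=1$ are $o(1)$-close. With probability tending to one the counts total at least $n$. Arranging the letters in random order and keeping the first $n$ then yields an *iid* sample from $p$.

With bars denoting averages over $k$,

$$H=\ln K+\ln\bar u-\overline{u\ln u}\,/\,\bar u=h_i+O_P(K^{-1/2}),$$

where the non-random numbers $h_0,h_1$ satisfy $|h_0-h_1|\ge\frac23n^{-1/4}$. Consider the test that selects the $h_i$ nearer to $T_n$. If the assertion failed, the sum of its two error probabilities would be bounded away from $1$ from above along a subsequence. This is impossible for laws that are $o(1)$-close. □
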